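# Second-order minimax estimation of average treatment effects under joint sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

## Summary

A joint central subspace for the treatment and the potential outcomes leaves the semiparametric efficiency bound for the average treatment effect unchanged. We quantify its value by determining the minimax order of the mean squared error in excess of that bound. We assume unconfoundedness, strict overlap, a bounded outcome, and a fixed number $p$ of covariates whose density is bounded above and below on a cube. If the propensity score and the outcome distributions depend on $d<p$ unknown linear indices through links of Hölder smoothness $s>d/4$, the excess has exact order $(n^{-2}\log n)^{4s/(4s+d)}$. If the indices are known, the logarithm disappears. One estimator attains the former rate simultaneously for all $d$ and all $s$ in any prescribed compact subset of $(d/4,\infty)$. It needs no identifiability condition on the subspace and no smoothness of the covariate density. The upper bound follows from a second-order oracle inequality that holds without any dimension reduction model.

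*Some key words:* Adaptive estimation; Deficiency; Joint central subspace; Oracle inequality; Second-order efficiency; Undersmoothing.

## 1. Introduction

Under unconfoundedness and enough smoothness, many estimators of the average treatment effect attain the variance bound $\sigma^2_{\rm eff}$ of Hahn (1998). Their accuracy nevertheless deteriorates as covariates are added, which has motivated adjustment for a few linear combinations of the covariates (Luo et al., 2017; Ma et al., 2019; Wang et al., 2026).

Huang & Chan (2017) defined the joint central subspace, the smallest subspace that determines the propensity score and the conditional distribution of each potential outcome. They selected its dimension, its basis and a bandwidth by crossvalidation, and then undersmoothed to estimate the average effect. They also showed that the subspace is ancillary, in that it does not lower $\sigma^2_{\rm eff}$. Their case for reducing dimension therefore rests on the remainder terms. This raises two questions. How small can those terms be made? What is lost by having to learn the basis, the dimension and the degree of undersmoothing?

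Earlier second-order analyses of treatment effects concern particular estimators (Ichimura & Linton, 2005; Häggström & de Luna, 2014). With $d$ known indices and $s$ derivatives, the expansion in §3·2 of Huang & Chan (2017) has a second term of order $n^{-4s/(2s+d)}$. Higher-order influence functions and cross-fitting can give squared remainders of order $n^{-8s/(4s+d)}$ under suitable conditions (Robins et al., 2008; Newey & Robins, 2018). Robins et al. (2009) proved a lower bound of this order for the total risk, but for $s>d/4$ it is absorbed by the leading term $n^{-1}$. Second-order minimax bounds are known for partially linear and shift models (Golubev & Härdle, 2000; Dalalyan et al., 2006), where they take the smaller form of $n^{-1}$ times a nonparametric regression risk.

Liu et al. (2017) obtained first-order efficiency without a smooth covariate density, and Liu et al. (2021) and Cui & Tchetgen Tchetgen (2024) studied data-driven tuning. These results do not give the optimal second term of the risk. Accounting for selection of the structural dimension is listed as a topic for future work by Choi et al. (2026).

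In this paper we answer both questions up to constant factors. Under the boundedness and overlap conditions of §2·1, with $p$ fixed, $1\le d<p$ and $s>d/4$, we prove that
$$
\inf_{\hat\tau}\sup_P\left\{E_P(\hat\tau-\tau)^2-\frac{\sigma^2_{\rm eff}(P)}{n}\right\}\asymp
\begin{cases}
n^{-8s/(4s+d)},&\text{subspace known},\\
(n^{-2}\log n)^{4s/(4s+d)},&\text{subspace unknown}.
\end{cases}
$$
Dimension reduction thus replaces $p$ by $d$ in the exponent. The subspace is not ancillary at second order, and ignorance of it costs exactly a power of $\log n$. Once that cost is paid, ignorance of $d$, and of $s$ within a compact range, costs only a constant.

The main difficulty is in the upper bound. Selection uses the same observations as the leading term of the estimator. A remainder of size $\rho$ can therefore contribute $\rho n^{-1/2}$ to the risk through its covariance with that term, which is far more than $\rho^2$. We construct a selection rule for which this covariance is $O(\rho^2)$.

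## 2. Second-order efficiency under joint sufficient dimension reduction

### 2·1. Notation and model

We observe $n$ independent copies of $O=(X,T,Y)\sim P$, where $T$ is a binary treatment and $Y=Y(T)$. The target is $\tau=E\{Y(1)-Y(0)\}$. For $a=0,1$, put $T_a=1(T=a)$ and $\pi_a(x)={\rm pr}(T=a\mid X=x)$. Let $F_a(y\mid x)$, $m_a(x)$ and $\sigma_a^2(x)$ be the distribution function, mean and variance of $Y$ given $T=a$ and $X=x$.

*Assumption* 1. The treatment is independent of $\{Y(0),Y(1)\}$ given $X$.

*Assumption* 2. The outcome lies in $[0,1]$, and $X$ has a density $f$ on $\mathcal X=[-1/2,1/2]^p$. For a known $\kappa\in(0,1/2)$, we have $\kappa\le f\le1/\kappa$ and $\pi_a\ge\kappa$ $(a=0,1)$.

Both assumptions hold throughout. The efficient influence function is
$$
\phi(O)=m_1(X)-m_0(X)-\tau+\frac{T_1\{Y-m_1(X)\}}{\pi_1(X)}-\frac{T_0\{Y-m_0(X)\}}{\pi_0(X)},
$$
and $\sigma^2_{\rm eff}=E(\phi^2)$. Writing $\mathbb P_n$ for the sample mean, define the excess risk and the squared remainder of an estimator by
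$$
\mathcal E(\hat\tau,P)=E(\hat\tau-\tau)^2-\sigma^2_{\rm eff}/n,\qquad
\mathcal R(\hat\tau,P)=E(\hat\tau-\tau-\mathbb P_n\phi)^2 .
$$

The Hölder norm of order $s>0$ is the largest of the supremum norms of the partial derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of highest order.

Fix $L>1$. For a $p\times d$ matrix $B$ with orthonormal columns, let $\mathcal P_B(s)$ consist of the distributions for which $\pi_1(x)$ and every $F_a(y\mid x)$ are functions of $B^{\rm T}x$ with Hölder norm at most $L$ on $B^{\rm T}\mathcal X$. Put $\mathcal P_d(s)=\bigcup_B\mathcal P_B(s)$; in $\mathcal P_0(s)$ these functions do not depend on $x$.

The class $\mathcal P_d(s)$ is the model of Huang & Chan (2017) with structural dimension at most $d$. Directions may be arbitrarily weak, and $f$ need not be continuous. Taking $B=I_p$ gives the model without dimension reduction.

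### 2·2. Lower bounds

Let
$$
r_n=n^{-8s/(4s+d)},\qquad r_n^*=(n^{-2}\log n)^{4s/(4s+d)} .
$$
Call $P_0$ interior to one of the above classes if $\inf_x\sigma_1^2(x)>0$ and $P_0$ still belongs to the class for some larger $\kappa$ and smaller $L$. Uniform covariates with independent fair coins for $T$ and $Y$ give an interior point of every class. Let $\mathcal U_\delta=\{P:|{\rm d}P/{\rm d}P_0-1|\le\delta\}$.

**Theorem 1.** *Let $s>0$ and $1\le d\le p$.*

(i) *If $P_0$ is interior to $\mathcal P_B(s)$, there is $c>0$ such that, for every $\delta>0$,*
$$
\liminf_{n\to\infty}\ r_n^{-1}\inf_{\hat\tau}\sup_{P\in\mathcal P_B(s)\cap\,\mathcal U_\delta}\mathcal E(\hat\tau,P)\ge c .
$$

(ii) *If $d<p$ and $P_0$ is interior to $\mathcal P_{d-1}(s)$, the same statement holds with $r_n^*$ and $\mathcal P_d(s)$ in place of $r_n$ and $\mathcal P_B(s)$.*

*Both parts remain true with $\mathcal R$ in place of $\mathcal E$.*

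All proofs are in the Appendix. This one combines the van Trees argument (Gill & Levit, 1995), along a universal least favourable path (van der Laan & Gruber, 2016), with random bumps of the kind used by Birgé & Massart (1995) and Robins et al. (2009). Identity (A3) shows that their contributions add.

*Remark* 1. For $s\le d/4$, Theorem 1 shows that the excess risk cannot be $o(n^{-1})$ uniformly. Hence $s>d/4$ is the whole range in which there is a second-order problem.

## 3. Second-order efficient estimation

### 3·1. Estimation on a fixed partition

Fix $\varepsilon\in(0,1/2)$ and an integer $q\ge0$, and put $J=2\lceil1/\varepsilon\rceil$ and $\Lambda=n^{\varepsilon/4}$. We take $n$ divisible by $J!$. Discarding a bounded number of observations changes $\sigma^2_{\rm eff}/n$ by $O(n^{-2})$ and $\mathbb P_n\phi$ by $O(n^{-1})$, so it affects no result below.

A candidate $\nu$ consists of a number $K_\nu\in[n^\varepsilon,n^{1-\varepsilon}]$ and a nonrandom partition of $\mathcal X$ into at most $K_\nu$ convex cells $I$, each of volume $|I|\ge n^{\varepsilon-1}$. Define
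$$
U_{a0}=1,\qquad U_{aj}=T_aY^j\quad(j\ge1),\qquad g_{aj}(X)=E(U_{aj}\mid X)/\pi_a(X).
$$
Thus $g_{a0}=1/\pi_a$, and $g_{aj}$ is the $j$th conditional moment of the outcome for $j\ge1$. With $\langle g,g'\rangle_a=E(\pi_agg')$ and its norm $\|\cdot\|_a$,
$$
\tau=\langle g_{10},g_{11}\rangle_1-\langle g_{00},g_{01}\rangle_0 .
$$
For each level $\ell=0,\dots,J$, let $\Pi_{\nu a\ell}$ be the orthogonal projection, in $\langle\cdot,\cdot\rangle_a$, onto the functions that are polynomials in $x$ of degree at most $3^{J-\ell}q$ on each cell.

We estimate $\langle\Pi_{\nu a\ell}g_{aj},\Pi_{\nu a\ell}g_{ak}\rangle_a$ as follows. Let $\xi_I$ be a vector of polynomials of this degree forming an orthonormal basis for the uniform distribution on $I$, and put
$$
Z_I(O)=|I|^{-1}1(X\in I)\big\{U_{aj}\xi_I(X),\ U_{ak}\xi_I(X),\ T_a\xi_I(X)\xi_I(X)^{\rm T}\big\}.
$$
The mean $\mu_I$ of $Z_I$ lies in the compact set of $(x,y,G)$ with $|x|,|y|\le1/\kappa$ and $G$ symmetric with eigenvalues in $[\kappa^2,1/\kappa]$. Fix an infinitely differentiable, compactly supported function $\Psi$ that equals $x^{\rm T}G^{-1}y$ on a neighbourhood of this set. The quantity to be estimated is $\sum_I|I|\Psi(\mu_I)$.

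For $b=1,\dots,J$, let $\mathcal S_b$ be a fixed division of the sample into $b$ equal blocks, and let $\bar Z_{I,S}$ be the mean of $Z_I$ over block $S$. Define
$$
\hat\theta_{\nu a\ell}(j,k)=\sum_{b=1}^J\frac{\gamma_b}{b}\sum_{S\in\mathcal S_b}\sum_I|I|\,\Psi(\bar Z_{I,S}),\qquad \gamma_b=(-1)^{b-1}\binom Jb ,
$$
and $\hat\tau_\nu=\hat\theta_{\nu10}(0,1)-\hat\theta_{\nu00}(0,1)$. This is imputation by partitioning regression (Cattaneo & Farrell, 2013), corrected by a split-sample jackknife (Dhaene & Jochmans, 2015).

### 3·2. A selection criterion and an oracle inequality

Let $\mathcal N$ be a finite collection of candidates, and put
$$
\rho_\nu=(K_\nu\log n)^{1/2}/n,\qquad \eta_\nu=\rho_\nu/\log n .
$$

*Step* 1. For a constant $\lambda$, compute for each $\nu\in\mathcal N$
$$
C_\nu=\lambda\rho_\nu-\sum_{\ell=0}^J\Lambda^{-2\ell}\sum_{a=0}^1\sum_{j=0}^{\ell+1}\hat\theta_{\nu a\ell}(j,j).
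$$

*Step* 2. Set $\omega_\nu=\exp\{(z-C_\nu)/\eta_\nu\}$, where $z$ is the unique number for which these weights sum to one.

*Step* 3. Return $\hat\tau=\sum_\nu\omega_\nu\hat\tau_\nu$.

Up to a term common to all candidates, $C_\nu$ estimates $A_\nu+\lambda\rho_\nu$, where
$$
A_\nu=\sum_{\ell=0}^J\Lambda^{-2\ell}\sum_{a=0}^1\sum_{j=0}^{\ell+1}\|g_{aj}-\Pi_{\nu a\ell}g_{aj}\|_a^2
$$
is a joint approximation error. Prediction-based crossvalidation in effect has a penalty of order $K_\nu/n$; the smaller penalty here produces undersmoothing. Penalties of the form $\rho_\nu$ were used for quadratic functionals by Laurent & Massart (2000). Weights with candidate-specific temperatures appear in online learning (Bubeck et al., 2019).

**Theorem 2.** *Suppose that $\mathcal N$ has at most $n^{c_0}$ elements. Fix $\lambda$ larger than a constant depending only on $(p,q,\varepsilon,\kappa,c_0)$. There are $C$ and $n_0$, depending only on these quantities and $\lambda$, such that for $n\ge n_0$ and every $P$ satisfying Assumptions 1 and 2,*
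$$
|\mathcal E(\hat\tau,P)|+\mathcal R(\hat\tau,P)\le C\min_{\nu\in\mathcal N}\left(A_\nu^2+\frac{K_\nu\log n}{n^2}\right). \tag{1}
$$
*Moreover, each single candidate satisfies*
$$
|\mathcal E(\hat\tau_\nu,P)|+\mathcal R(\hat\tau_\nu,P)\le C\left(A_\nu^2+\frac{K_\nu}{n^2}\right). \tag{2}
$$

Theorem 2 assumes neither smoothness nor a central subspace, so it also covers reductions that are only approximately sufficient.

*Remark* 2. The levels $\ell\ge1$ control the covariance with $\mathbb P_n\phi$. Along the least favourable path, $m_a$ moves in the direction $\pm\sigma_a^2/\pi_a$, and each higher moment moves in a direction involving the next one. Level $\ell+1$ ensures that the directions arising at level $\ell$ are well approximated. This is why we use conditional distributions and not only means.

### 3·3. Simultaneous choice of dimension, basis and bandwidth

For each $d=1,\dots,p$, take an $n^{-1}$-net of size $O(n^{pd})$ in the set of $p\times d$ matrices with orthonormal columns. For each $B$ in the net, and each $h=2^{-m}$ with $m$ an integer and $n^\varepsilon\le h^{-d}\le n^{1-\varepsilon}$, form a candidate with $K_\nu=h^{-d}$ as follows.

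Starting from $\mathcal X$, make $m$ passes through the $d$ coordinates of $B^{\rm T}x$. At each step, cut every cell at the midpoint of the range of the current coordinate on that cell. Cells of volume less than $2^pn^{\varepsilon-1}$ are left uncut.

Each half of a cut cell contains, up to its boundary, a copy of that cell scaled by $1/2$. All cells are therefore convex with volume at least $n^{\varepsilon-1}$. Let $\mathcal N$ be the resulting collection, whose size is polynomial in $n$.

**Theorem 3.** *For this collection, the estimator of Theorem 2 satisfies*
$$
\sup_{P\in\mathcal P_d(s)}\big\{|\mathcal E(\hat\tau,P)|+\mathcal R(\hat\tau,P)\big\}=O(r_n^*)
$$
*for every $L>1$, every $1\le d\le p$ and every $s$ such that*
$$
s\le q+1,\qquad 2\varepsilon<\frac{2d}{4s+d}<1-\varepsilon. \tag{3}
$$
*Furthermore, for every $s>d/4$,*
$$
\inf_{\tilde\tau}\sup_{P\in\mathcal P_d(s)}\mathcal E(\tilde\tau,P)\asymp r_n^*\quad(1\le d<p),\qquad
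\inf_{\tilde\tau}\sup_{P\in\mathcal P_B(s)}\mathcal E(\tilde\tau,P)\asymp r_n\quad(1\le d\le p),
$$
*and the same holds for $\mathcal R$.*

The estimator does not use $d$, $B$, $s$ or $L$. Any compact set of pairs $(d,s)$ with $s>d/4$ satisfies (3) once $\varepsilon$ is small and $q$ is large.

*Remark* 3. An excess risk $\mathcal E=o(n^{-1})$ is worth about $n^2\mathcal E/\sigma^2_{\rm eff}$ observations, the deficiency of Hodges & Lehmann (1970). Take $p=11$, $d=1$ and $s=4$. The minimax order of $n^2\mathcal E$ is $n^{22/27}$ without dimension reduction, $n^{2/17}(\log n)^{16/17}$ with an unknown index, and $n^{2/17}$ with a known one. The kernel expansion quoted in §1 gives $n^{2/9}$.

*Remark* 4. The same logarithm is the price of unknown smoothness for quadratic functionals below the root-$n$ threshold (Efromovich & Low, 1996). Here it is unavoidable even when the smoothness is known.

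## 4. Discussion

The results identify the order of the second term of the risk, but not its constant. The logarithm is shown to be necessary near distributions at which a further weak index may be present. We have not determined whether it is needed locally when all $d$ indices are strong.

The estimator establishes what is attainable and is not intended for direct use: it enumerates a net of subspaces and uses polynomials of high degree. A practical rule satisfying (1) would be valuable. The analysis does not cover discrete covariates, growing $p$, or sharp rates when the propensity score and the outcome distributions have different smoothness.

## Appendix

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that does not depend on $n$. In §§A·2–A·4, constants are also uniform in $P$ and $\nu$. Throughout, $n$ is sufficiently large. Notation introduced in §A·1 is local to it.

### A·1. Proof of Theorem 1

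*Step* 1: *the path.* For $|t|\le t_0$, define $P_t$ from $P_0$ as follows. Keep the propensity score. Multiply $F_a({\rm d}y\mid x)$ by $\exp\{(2a-1)ty/\pi_a(x)\}$ and renormalize, obtaining means $m_{at}$ and variances $\sigma^2_{at}$. Multiply $f$ by $\exp\{\int_0^t(m_{1t'}-m_{0t'})\,{\rm d}t'\}$ and renormalize. Differentiation shows that the score at every $t$ is the efficient influence function of $P_t$.

*Step* 2: *the perturbations.* In case (i), put $h=n^{-2/(4s+d)}$ and $\mathcal B=\{B\}$.

In case (ii), put $h=(n^{-2}\log n)^{1/(4s+d)}$. Let $B_0$ be a $p\times(d-1)$ basis for which $P_0$ is interior, and let $e,e'$ be orthonormal vectors orthogonal to it. Let $\mathcal B$ consist of the matrices $(B_0,\ e\cos\vartheta+e'\sin\vartheta)$ with $\vartheta\in[0,1]$ a multiple of $h^{1/4}$.

Take the cubes of a grid of side $h$ that lie in the ball of radius $1/4$ about the origin of $\mathbb R^d$. Their number is of order $h^{-d}$. Let $\zeta_j$ be a fixed nonzero smooth bump, translated and dilated to have support inside the $j$th cube. For $B\in\mathcal B$ and signs $v_j$, put
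$$
u(x)=\alpha\sum_jv_j\zeta_j(B^{\rm T}x),\qquad \alpha=c_1h^s ,
$$
with $c_1$ a small constant. The link of $u$ has Hölder norm $O(c_1)$. The density of $B^{\rm T}X$ is bounded above, and is bounded below on the ball, so $E_t(u^2)\asymp\alpha^2$. Also $n\alpha^2\to\infty$ and $n\alpha^2h^d\to0$.

Define
$$
{\rm d}P_{t,u}=\{1+u(X)G_t(O)\}\,{\rm d}P_t,\qquad G_t=T_1\{1+Y-m_{1t}(X)\}-T_0\pi_1(X)/\pi_0(X).
$$
Since $E_t(G_t\mid X)=0$, the covariate distribution is that of $P_t$. The control outcome distribution is also unchanged. The propensity score becomes $\pi_1(1+u)$, and the treated outcome distribution is multiplied by $1+u(y-m_{1t})/(1+u)$. Its mean therefore increases by $u\sigma^2_{1t}/(1+u)$.

For a function $k$ that is smooth in its first argument,
$$
\int_{[0,y]}k(y',x)\,F_a({\rm d}y'\mid x)=k(y,x)F_a(y\mid x)-\int_0^y\partial_{y'}k(y',x)\,F_a(y'\mid x)\,{\rm d}y'.
$$
Hölder spaces are closed under products and smooth compositions. Hence the links of $P_{t,u}$ differ from those of $P_0$ by $O(t_0+c_1)$ in Hölder norm, uniformly in $y$. For small $c_1$ and $t_0$, only the latter depending on $\delta$, we thus have $P_{t,u}\in\mathcal P_B(s)\cap\mathcal U_\delta$. Assumption 1 is met by drawing $T$, $Y(0)$ and $Y(1)$ independently given $X$.

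Give $t$ a continuously differentiable prior density $w$ that vanishes at $\pm t_0$ and has finite Fisher information $I_w$. Independently, let $H$ be a fair coin. If $H=0$, set $u=0$. If $H=1$, draw $B$ and the signs independently and uniformly.

*Step* 3: *the likelihood ratio.* Given $t$, let $\mathcal L_t$ be the likelihood ratio of the sample for $H=1$ against $H=0$. For two independent draws $(B,v)$ and $(B',v')$,
$$
E_t(\mathcal L_t^2)=E(1+\alpha^2v^{\rm T}\Gamma v')^n\le E\exp(n\alpha^2v^{\rm T}\Gamma v'),\qquad
\Gamma_{jk}=E_t\{\zeta_j(B^{\rm T}X)\zeta_k(B'^{\rm T}X)G_t^2\}.
$$
Disjointness of the bumps and the Cauchy–Schwarz inequality give $\|\Gamma\|_{\rm op}\lesssim h^d$. Since $\cosh x\le\exp(x^2/2)$, replacing first $v$ and then $v'$ by standard normal vectors increases the last expectation. Given $(B,B')$, it is therefore at most
$$
\det(I-n^2\alpha^4\Gamma\Gamma^{\rm T})^{-1/2}\le\exp(n^2\alpha^4\|\Gamma\|_{\rm F}^2).
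$$
If $B=B'$, then $\|\Gamma\|_{\rm F}^2\lesssim h^d$. In case (i), this gives $E_t(\mathcal L_t^2)\le\exp(Cc_1^4)$.

If $B\ne B'$ in case (ii), then $\Gamma_{jk}=0$ unless the two cubes agree in their first $d-1$ coordinates. There remain $O(h^{-d-1})$ entries. Two planar strips of width $h$, at an angle between $h^{1/4}$ and $1$, meet in an area $O(h^{7/4})$, so each entry is $O(h^{d+3/4})$. Thus $\|\Gamma\|_{\rm F}^2\lesssim h^{d+1/2}$, and
$$
E_t(\mathcal L_t^2)\le\exp(Ch^{1/2}\log n)+Ch^{1/4}n^{Cc_1^4}.
$$

In both cases, $E_t(\mathcal L_t^2)\le2$ for small $c_1$. The Paley–Zygmund inequality gives ${\rm pr}_t(\mathcal L_t\ge1/2)\ge1/8$. From now on, $E$ includes the prior. With $\varpi={\rm pr}(H=1\mid t,\text{data})=\mathcal L_t/(1+\mathcal L_t)$,
$$
E\{H(1-\varpi)\}=\frac12\int E_t\left(\frac{\mathcal L_t}{1+\mathcal L_t}\right)w(t)\,{\rm d}t\ge\frac1{48}. \tag{A1}
$$

*Step* 4: *the remainder.* Put $V_{t,u}=\tau(P_{t,u})+\mathbb P_n\phi_{t,u}$. Uniformly, $\phi_{t,u}-\phi_{t,0}=O(\alpha)$. Under $P_{t,u}$, the difference $V_{t,0}-V_{t,u}$ therefore has variance $O(\alpha^2/n)=o(\alpha^4)$. By the form of $\phi$, its mean is
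$$
E_t\{u^2\sigma_{1t}^2/(1+u)\},
$$
which is zero if $H=0$ and at least $c_2\alpha^2$ if $H=1$.

Both $\hat\tau$ and $V_{t,0}$ are functions of $t$ and the data, so they are orthogonal to $H-\varpi$. For any square-integrable $\hat\tau$, (A1) gives
$$
E\{(\hat\tau-V_{t,u})(H-\varpi)\}=E\{(V_{t,0}-V_{t,u})(H-\varpi)\}\ge c_2\alpha^2/48-o(\alpha^2).
$$
Since $|H-\varpi|\le1$,
$$
E(\hat\tau-V_{t,u})^2\ge c_3\alpha^4, \tag{A2}
$$
where $c_3>0$ does not depend on $\delta$. As $\alpha^4$ equals $c_1^4r_n$ in case (i) and $c_1^4r_n^*$ in case (ii), the claims for $\mathcal R$ follow.

*Step* 5: *the excess risk.* Truncation reduces the risk, so we may assume $|\hat\tau|\le1$. Let $S$ be the score of $P_{t,u}$ in $t$, and write $\phi=\phi_{t,u}$. By Step 1, $S=\phi_{t,0}+O(\alpha)=\phi+O(\alpha)$. Put
$$
Q=\mathbb P_nS+w'(t)/\{nw(t)\}.
$$
Integration by parts in $t$ gives $E\{(\hat\tau-\tau)Q\}=E(\partial\tau/\partial t)/n=E(\phi S)/n$. Also $E(Q^2)=E(S^2)/n+I_w/n^2$. Expanding the square yields
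$$
E(\hat\tau-\tau)^2-E(\sigma^2_{\rm eff})/n=E(\hat\tau-\tau-Q)^2-E(Q-\mathbb P_n\phi)^2, \tag{A3}
$$
where
$$
E(Q-\mathbb P_n\phi)^2=E(S-\phi)^2/n+I_w/n^2=o(\alpha^4).
$$
By (A2) and the triangle inequality, the right-hand side of (A3) is at least $\{c_3-o(1)\}\alpha^4$. The left-hand side is the prior mean of $\mathcal E$, which is at most its supremum. ∎

### A·2. Expansion of a single statistic

We use two results from Boucheron et al. (2013, Theorems 12.5 and 15.5) for $N$ independent and identically distributed observations.

First, for a separable class of functions bounded by $M$ and with variances at most $v$, the supremum $Z$ of the absolute centred sample means satisfies
$$
Z\lesssim E(Z)+(vx/N)^{1/2}+Mx/N \tag{A4}
$$
with probability at least $1-e^{-x}$.

Second, let $H$ be a statistic and $H^{(i)}$ its value when observation $i$ is replaced by an independent copy. Put $V=\sum_iE\{(H-H^{(i)})^2\mid\text{data}\}$. Then
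$$
\|H-E(H)\|_{L_m}\lesssim m^{1/2}\|V^{1/2}\|_{L_m}\qquad(m\ge2). \tag{A5}
$$
The constants in both inequalities are universal.

A bound holds *with high probability* if, for each fixed $c$, it holds with probability at least $1-n^{-c}$, with a constant that may depend on $c$. Let $E_i$ denote integration over $O_i$ alone, and put $\phi_i=\phi(O_i)$.

Fix $\nu,a,\ell$ and $j,k\le\ell+1$, and suppress the indices $\nu,a,\ell$. Define
$$
\psi=U_jg_k+U_kg_j-T_ag_jg_k,\qquad D=\hat\theta(j,k)-\mathbb P_n\psi,\qquad \dot g_j=E\{\phi(U_j-T_ag_j)\mid X\}/\pi_a .
$$
Direct calculation gives
$$
\dot g_0=0,\qquad \dot g_j=(2a-1)g_0(g_{j+1}-g_1g_j)\quad(j\ge1). \tag{A6}
$$
Put $e_j=g_j-\Pi g_j$ and
$$
e=\|e_j\|+\|e_k\|+(n^{-1}\log n)^{1/2},\qquad \dot e=\|\dot g_j-\Pi\dot g_j\|+\|\dot g_k-\Pi\dot g_k\|.
$$

**Lemma A1.** (a) *The statistic $D$ is bounded, $E(D^2)\lesssim e^4+K/n^2$, and with high probability*
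$$
|D+\langle e_j,e_k\rangle|\lesssim e(n^{-1}\log n)^{1/2}+\rho .
$$

(b) *For each $i$, we can write $D=D^-+\Delta$, where $D^-$ does not depend on $O_i$ and $|\Delta|\lesssim1/n$. With high probability,*
$$
n^2E_i(\Delta^2)\lesssim e^2+K/n,\qquad |nE_i(\phi_i\Delta)-M_i|\lesssim e(e+\dot e)+K/n .
$$
*Here $M_i$ is bounded, has mean zero, and depends on neither $O_i$ nor $\nu$.*

*Proof.* By John's theorem, an affine image of each cell lies between concentric balls of radii $1$ and $p$. Equivalence of norms on polynomials of bounded degree then gives $\sup_{x\in I}|\xi_I(x)|\lesssim1$. Hence $|Z_I|\lesssim1(X\in I)/|I|$, and $\Pi$ is bounded in the supremum norm.

Let $\psi_\nu$ be $\psi$ with $g_j,g_k$ replaced by their projections. It is bounded, and
$$
\psi_\nu-\psi=-e_j(U_k-T_ag_k)-e_k(U_j-T_ag_j)-T_ae_je_k. \tag{A7}
$$
This difference has mean $-\langle e_j,e_k\rangle$ and second moment $O(e^2)$.

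Differentiating $x^{\rm T}G^{-1}y$ gives $\psi_\nu=\sum_I|I|\nabla\Psi(\mu_I)\cdot Z_I$, and homogeneity gives $\nabla\Psi(\mu_I)\cdot\mu_I=\Psi(\mu_I)$. Put
$$
\Psi_I(x)=\Psi(\mu_I+x)-\Psi(\mu_I)-\nabla\Psi(\mu_I)\cdot x,
$$
so that $|\nabla\Psi_I(x)|\lesssim\min(|x|,1)$. Since $\sum_b\gamma_b=1$,
$$
D=\mathbb P_n(\psi_\nu-\psi)+\sum_b\frac{\gamma_b}b\sum_{S\in\mathcal S_b}H_S,\qquad
H_S=\sum_I|I|\Psi_I(x_{I,S}),\quad x_{I,S}=\bar Z_{I,S}-\mu_I. \tag{A8}
$$

*Mean of the second term.* Let $N=n/b$ be the block size, and expand $\Psi_I$ to order $J-1$. By Rosenthal's inequality, the expected remainder is $O\{(N|I|)^{-J/2}\}=O(n^{-1})$. The expected Taylor terms are polynomials in $1/N$ of degree less than $J$, with no constant term and with coefficients free of $b$. They cancel because $\sum_b\gamma_bb^m=0$ for $1\le m<J$. The second term of (A8) therefore has mean $O(n^{-1})$.

*Fluctuation of the second term.* Put $W_S=\sum_I|I||x_{I,S}|^2$, so that $E(W_S)\lesssim K/n$. Its square root is the supremum of the centred block means of $\sum_I|I|y_I\cdot Z_I$ over $\sum_I|I||y_I|^2\le1$. These functions have bounded variances and are $O\{n^{(1-\varepsilon)/2}\}$.

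Apply (A4) with $x=n^{\varepsilon/2}$, and Chernoff's bound to the cell counts $N_I$ in the block. Outside an event of probability $O\{\exp(-n^{\varepsilon/2})\}$,
$$
W_S\lesssim K/n,\qquad N_I\lesssim n|I|\quad\text{for all }I. \tag{A9}
$$

Replacing one observation affects at most two cells. It changes the term of $H_S$ for such a cell by $O[n^{-1}\{|x_{I,S}|+(n|I|)^{-1}\}]$, and always by $O(n^{-1})$. For $H=H_S$ we thus have $V\lesssim1/n$ always, and under (A9)
$$
V\lesssim n^{-2}\sum_I(N_I+n|I|)\{|x_{I,S}|^2+(n|I|)^{-2}\}\lesssim K/n^2 .
$$
By (A5), $\|H_S-E(H_S)\|_{L_m}\lesssim(mK)^{1/2}/n$ for $2\le m=O(\log n)$. Taking $m=2$ bounds the variance. Taking $m$ to be a multiple of $\log n$ and using Markov's inequality gives $|H_S-E(H_S)|\lesssim\rho$ with high probability. Bernstein's inequality applied to (A7), and boundedness of $\Psi$ and $\psi$, complete part (a).

*Effect of one observation.* Define $D^-$ by replacing $(\psi_\nu-\psi)(O_i)$ and every $Z_I(O_i)$ in (A8) by their means. Let $S_b\in\mathcal S_b$ contain $i$, and let $x^-_{Ib}$ be the resulting value of $x_{I,S_b}$. By (A9), $\sum_I|I||x^-_{Ib}|^2\lesssim K/n$ with high probability. Taylor's theorem gives
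$$
n\Delta=(\psi_\nu-\psi)(O_i)-E(\psi_\nu-\psi)+\sum_b\gamma_b\sum_I|I|\nabla\Psi_I(x^-_{Ib})\cdot\{Z_I(O_i)-\mu_I\}+O(Q_i),
$$
where $Q_i=n^{-1}\sum_I|I||Z_I(O_i)-\mu_I|^2$ is bounded and has mean $O(K/n)$.

The double sum is bounded. Since the $Z_I$ have disjoint supports, its conditional second moment is $O(\sum_b\sum_I|I||x^-_{Ib}|^2)$. This proves the bounds on $|\Delta|$ and $E_i(\Delta^2)$.

Now multiply by $\phi_i$ and apply $E_i$. By (A7) and orthogonality,
$$
E\{\phi(\psi_\nu-\psi)\}=-\langle e_j,\dot g_k-\Pi\dot g_k\rangle-\langle e_k,\dot g_j-\Pi\dot g_j\rangle+O(e^2)=O\{e(e+\dot e)\}.
$$
The vectors $\dot\mu_I=E(\phi Z_I)$ are bounded, and $\nabla\Psi_I(x)=\nabla^2\Psi(\mu_I)x+O(|x|^2)$. The double sum therefore contributes $\mathbb M_i(\chi_\nu)+O(K/n)$, where
$$
\mathbb M_i(\chi)=\sum_b\frac{\gamma_bb}{n}\sum_{i'\in S_b\setminus\{i\}}\{\chi(O_{i'})-E(\chi)\},\qquad
\chi_\nu=\sum_I|I|\,\dot\mu_I\cdot\nabla^2\Psi(\mu_I)Z_I .
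$$
The function $\chi_\nu$ is the derivative of $\psi_\nu$ when each $\mu_I$ moves in the direction $\dot\mu_I$. Differentiating the normal equations shows that the derivative of $\Pi g_j$ is $\Pi\tilde g_j$, where
$$
\tilde g_j=E\{\phi(U_j-T_a\Pi g_j)\mid X\}/\pi_a=\dot g_j+O(|e_j|).
$$
Hence
$$
\chi_\nu=(U_k-T_a\Pi g_k)\Pi\tilde g_j+(U_j-T_a\Pi g_j)\Pi\tilde g_k .
$$
This is bounded and lies within $O(e+\dot e)$, in $L_2(P)$, of
$$
\chi=(U_k-T_ag_k)\dot g_j+(U_j-T_ag_j)\dot g_k,
$$
which does not depend on $\nu$. Bernstein's inequality gives $|\mathbb M_i(\chi_\nu-\chi)|\lesssim e(e+\dot e)$ with high probability. Taking $M_i=\mathbb M_i(\chi)$ proves (b). ∎

### A·3. Proof of Theorem 2

*Step* 1: *combining the levels.* Put $\bar A_\nu=A_\nu+n^{-1}\log n$. For every statistic at level $\ell$,
$$
e\lesssim\Lambda^\ell\bar A_\nu^{1/2},\qquad \dot e\lesssim\Lambda^{\ell+1}\bar A_\nu^{1/2}. \tag{A10}
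$$
The first bound follows from the definition of $A_\nu$.

For the second, let $\ell<J$ and replace each factor in (A6) by its projection at level $\ell+1$. These projections are bounded, and their errors all occur in $A_\nu$ because $j+1\le\ell+2$. The result is a piecewise polynomial of degree at most $3^{J-\ell}q$ within $O(\Lambda^{\ell+1}A_\nu^{1/2})$ of $\dot g_j$. For $\ell=J$, use $\dot e\lesssim1$ and $\Lambda^{2J}\ge n$.

The remainder $R_\nu=\hat\tau_\nu-\tau-\mathbb P_n\phi$ is the difference of two statistics $D$ at level zero. Adding a common term to all $C_\nu$ does not change the weights, so we may replace each $\hat\theta$ in $C_\nu$ by the corresponding $D$.

Fix $i$, and write $C_\nu=C_\nu^-+\Delta^C_\nu$ and $R_\nu=R^-_\nu+\Delta_\nu^R$ as in Lemma A1. By that lemma and (A10), either increment $\Delta_\nu$ is $O(1/n)$ and, with high probability,
$$
n^2E_i(\Delta_\nu^2)\lesssim\bar A_\nu+K_\nu/n,\qquad
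|nE_i(\phi_i\Delta_\nu)-M|\lesssim\Lambda\bar A_\nu+K_\nu/n. \tag{A11}
$$
Here $M=M^C$ or $M^R$ is bounded, has mean zero, and is free of $O_i$ and $\nu$.

An estimator with remainder $R$ has excess risk
$$
E(R^2)+\frac2n\sum_iE(\phi_iR). \tag{A12}
$$
For a single candidate, $E(R_\nu^2)\lesssim A_\nu^2+K_\nu/n^2$ by Lemma A1. Also (A11) and $\Lambda^2\le K_\nu^{1/2}$ give
$$
|E(\phi_iR_\nu)|=|E(\phi_i\Delta^R_\nu)|\lesssim\Lambda\bar A_\nu/n+K_\nu/n^2\lesssim A_\nu^2+K_\nu/n^2 .
$$
This proves (2).

*Step* 2: *concentration of the weights.* Put $\beta_\nu=A_\nu+\rho_\nu$ and $\beta=\min_\nu\beta_\nu$, so that $1/n\le\beta\le\beta_\nu\lesssim1$. We have $\bar A_\nu\lesssim\beta_\nu$, $n\eta_\nu\ge\Lambda$ and $K_\nu/n^2=\eta_\nu\rho_\nu$. Hence (A11) implies
$$
E_i(\Delta_\nu^2)\lesssim\eta_\nu\beta_\nu/n,\qquad |E_i(\phi_i\Delta_\nu)-M/n|\lesssim\eta_\nu\beta_\nu. \tag{A13}
$$
Lemma A1(a) gives $|C_\nu-A_\nu-\lambda\rho_\nu|\le A_\nu/4+C'\rho_\nu$, with $C'$ free of $\lambda$. Take $\lambda$ large and use a union bound. With probability at least $1-n^{-4}$, all candidates satisfy (A13) and
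$$
\tfrac12(A_\nu+\lambda\rho_\nu)\le C_\nu\le2(A_\nu+\lambda\rho_\nu),\qquad |R_\nu|\lesssim\beta_\nu, \tag{A14}
$$
and (A14) also holds for $C_\nu^-$ and $R_\nu^-$.

Call $\nu$ good if $\beta_\nu\le8\lambda\beta$. Under (A14), $z\le\min_\nu C_\nu\le2\lambda\beta$. Any candidate that is not good has $z\le C_\nu/2$, and so
$$
\omega_\nu\le\exp\{-C_\nu/(2\eta_\nu)\}\le n^{-\lambda/4}.
$$
For $\lambda\ge4(c_0+4)$, these candidates have total weight at most $n^{-4}$. Therefore
$$
\sum_\nu\omega_\nu\beta_\nu^m\lesssim\beta^m\qquad(m=1,2). \tag{A15}
$$
The remainder $R=\sum_\nu\omega_\nu R_\nu$ of $\hat\tau$ is bounded, so $E(R^2)\lesssim\beta^2$.

*Step* 3: *stability of the weights.* Compute $z^-$ and $\omega^-_\nu$ from the $C_\nu^-$. Let $\Omega_i$ be the event that, for all candidates, (A13) holds and $C^-_\nu,R^-_\nu$ satisfy (A14). It does not depend on $O_i$ and has probability at least $1-n^{-4}$. Work on $\Omega_i$, where the conclusions of Step 2 apply to $\omega^-$.

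Put $\zeta=z-z^-$ and $x_\nu=(\zeta-\Delta_\nu^C)/\eta_\nu$. Then
$$
\omega_\nu=\omega_\nu^-e^{x_\nu},\qquad \sum_\nu\omega^-_\nu(e^{x_\nu}-1)=0. \tag{A16}
$$
The $x_\nu$ cannot all have the same strict sign, so $|\zeta|\le\max_\nu|\Delta_\nu^C|\lesssim1/n$. Since $n\eta_\nu\ge\Lambda$, every $|x_\nu|\le1$. By (A16),
$$
\frac12\sum_\nu\omega^-_\nu\eta_\nu x_\nu^2\le\sum_\nu\omega^-_\nu\eta_\nu x_\nu(e^{x_\nu}-1)
=-\sum_\nu\omega^-_\nu\Delta^C_\nu(e^{x_\nu}-1)\le2\sum_\nu\omega^-_\nu|\Delta^C_\nu x_\nu|.
$$
The Cauchy–Schwarz inequality gives $\sum_\nu\omega^-_\nu\eta_\nu x_\nu^2\le16\sum_\nu\omega^-_\nu(\Delta_\nu^C)^2/\eta_\nu$. From (A13), (A15) and $\eta_\nu\ge1/n$,
$$
E_i\Big(\sum_\nu\omega^-_\nu\eta_\nu x_\nu^2\Big)\lesssim\beta/n,\qquad E_i\Big(\sum_\nu\omega^-_\nu x_\nu^2\Big)\lesssim\beta. \tag{A17}
$$

Let $\zeta_0$ be the average of the $\Delta^C_\nu$ with weights proportional to $\omega^-_\nu/\eta_\nu$, and put $y_\nu=(\zeta_0-\Delta_\nu^C)/\eta_\nu$. Then $\sum_\nu\omega^-_\nu y_\nu=0$, and the differences $x_\nu-y_\nu$ have a common sign. Using (A16) and $|e^x-1-x|\le x^2$ for $|x|\le1$,
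$$
\sum_\nu\omega^-_\nu|x_\nu-y_\nu|=\Big|\sum_\nu\omega^-_\nu x_\nu\Big|\le\sum_\nu\omega^-_\nu x_\nu^2 .
$$
Hence $\sum_\nu|\omega_\nu-\omega^-_\nu-\omega^-_\nu y_\nu|\le2\sum_\nu\omega^-_\nu x_\nu^2$.

The common term $M^C/n$ cancels from $E_i(\phi_iy_\nu)$. By (A13) and (A15),
$$
\sum_\nu\omega^-_\nu|E_i(\phi_iy_\nu)|\le2\sum_\nu\frac{\omega^-_\nu}{\eta_\nu}\,|E_i(\phi_i\Delta^C_\nu)-M^C/n|\lesssim\beta .
$$
Since $\phi$ is bounded, these bounds and (A17) yield
$$
\sum_\nu\big|E_i\{\phi_i(\omega_\nu-\omega^-_\nu)\}\big|\lesssim\beta. \tag{A18}
$$

*Step* 4: *the covariance.* Decompose
$$
R=\sum_\nu\omega^-_\nu R^-_\nu+\sum_\nu\omega^-_\nu\Delta^R_\nu+\sum_\nu(\omega_\nu-\omega^-_\nu)R^-_\nu+\sum_\nu(\omega_\nu-\omega^-_\nu)\Delta^R_\nu .
$$
Multiply by $\phi_i$ and apply $E_i$ on $\Omega_i$.

The first sum contributes zero. By (A13), (A15) and $\eta_\nu\le\beta_\nu$, the second contributes $M^R/n+O(\beta^2)$.

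In the third sum, the good candidates contribute $O(\beta^2)$ by (A14) and (A18). The others contribute $O(n^{-4})$, since $\omega_\nu\le3\omega^-_\nu$.

By the Cauchy–Schwarz inequality, (A13) and (A17), the contribution of the fourth sum is bounded in absolute value by a constant times
$$
\Big(E_i\sum_\nu\omega^-_\nu\eta_\nu x_\nu^2\Big)^{1/2}\Big\{E_i\sum_\nu\omega^-_\nu(\Delta^R_\nu)^2/\eta_\nu\Big\}^{1/2}\lesssim\beta/n\le\beta^2 .
$$

Thus $E_i(\phi_iR)=M^R/n+O(\beta^2)$ on $\Omega_i$. Since $R$ and $M^R$ are bounded and $E(M^R)=0$, we obtain $|E(\phi_iR)|\lesssim\beta^2$. Substitution in (A12) proves (1). ∎

### A·4. Proof of Theorem 3

Let $P\in\mathcal P_B(s)$. Choose a net point $B'$ within $1/n$ of $B$, and a dyadic $h\asymp(n^{-2}\log n)^{1/(4s+d)}$. By (3), these define a candidate $\nu$.

On a cell that has been cut throughout $m$ complete passes, $B'^{\rm T}x$ has diameter $O(2^{-m})$, and hence so does $B^{\rm T}x$. Taylor's theorem approximates $1/\pi_a$ and every $F_a(y\mid\cdot)$ on that cell, with error $O(2^{-ms})$, by polynomials in $x$ of degree at most $q$. The same holds for
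$$
g_{aj}=1-\int_0^1jy^{j-1}F_a(y\mid\cdot)\,{\rm d}y\qquad(j\ge1).
$$
At most $2^{d(m+1)}$ cells are first left uncut during pass $m+1$, and each has volume $O(n^{\varepsilon-1})$. Therefore
$$
A_\nu\lesssim h^{2s}+n^{\varepsilon-1}\sum_{m\ge0:\,2^{-m}>h}2^{m(d-2s)}\lesssim h^{2s}+n^{\varepsilon-1}(\log n+h^{2s-d})\lesssim h^{2s}.
$$
The last step uses $h^{-d}\le n^{1-\varepsilon}$ and $\varepsilon<d/(4s+d)$. Inequality (1) now gives a bound of order $h^{4s}+h^{-d}n^{-2}\log n\asymp r_n^*$.

If $B$ is known, use the single candidate built from $B$ with $h\asymp n^{-2/(4s+d)}$. The same calculation and (2) give the order $r_n$.

For any $s>d/4$, we can choose $q$ and $\varepsilon$ to satisfy (3). The matching lower bounds follow from Theorem 1 at the interior point exhibited in §2·2. ∎
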